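# On the Overhead of Quantizing a Given ReLU Network: λ Weight Values Cost Θ(log^{1/λ}(1/ε))

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantization restricts the weights of a neural network to λ distinct values, and the accuracy lost has to be recovered with additional weights. We determine the worst-case order of this overhead for wide ReLU networks. Suppose a given network must be reproduced to $t$ bits, which corresponds to an error $\epsilon\approx2^{-t}$. With linear quantization, the number of weights grows by a factor $\Theta(t/\log\lambda)$. With nonlinear quantization, it grows by a factor $\Theta(t^{1/\lambda})$ for every fixed $\lambda\ge2$. Two values thus cost $\sqrt t$ and three cost $t^{1/3}$, whereas earlier general conversions cost at least $t$. The upper bound uses one codebook of signed powers of two for all networks. The lower bound holds for an explicit linear layer, against every depth and every real codebook in $[-1,1]$. It applies where counting arguments give nothing, and its proof uses heights of algebraic numbers.

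## 1 Introduction

Networks with very few distinct weight values are cheap to run and often nearly as accurate as unquantized ones. Ding, Liu, Xiong and Shi (2019) asked how many additional weights such a network needs to keep the same accuracy. They compared an upper bound for quantized networks on a Sobolev ball with a lower bound for unquantized networks on the same ball, and obtained a ratio of $O(\log^5(1/\epsilon))$.

That comparison concerns the hardest functions in the ball. It says little about a target that already has a small unquantized network, which is the usual situation in compression. For such a target, one can apply Proposition 3 of Ding et al. to every connection, at a cost of $O(\lambda t^{1+1/(\lambda-1)})$ weights for $t$ bits of precision. Three questions remain:

- What is the true overhead of quantizing a given network?
- Is a freely chosen codebook (nonlinear quantization) more powerful than an evenly spaced one (linear quantization)?
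- Which bit-width is best, once lower bounds are available as well as upper bounds?

Our construction treats many connections together. We regard their inputs as the coefficients of one polynomial $x(z)$, store the digits of a weight in a second polynomial $A(z)$, and store the place values of the digits in a direction $v$. If $A$ is linear and $\partial$ is differentiation along $v$, then
$$\partial(Ax)-A\,\partial x=A(v)\,x .$$
Every input has been multiplied by the long number $A(v)$, although the digits and the place values were applied in separate, cheap steps. An iterated form of this identity gives the exponent $1/\lambda$.

For the lower bound, the difficulty is that the codebook consists of arbitrary real numbers, while the wiring of a wide network has ample room to describe the target. We replace the codebook by an algebraic point, many of whose conjugates lie close to it. If the network is too small, the product formula turns its approximate identities into exact ones, and these contradict Galois symmetry.

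The contributions are as follows.

- Every wide network can be reproduced to $t$ bits with $\lambda$ weight values and overhead $\lambda^{O(1)}t^{1/\lambda}$ (Theorem 1).
- An explicit diagonal layer, of arbitrarily large width, requires overhead $\Omega(t^{1/\lambda}/\lambda)$, even for average error (Theorem 2).
- The overhead of linear quantization is $\Theta(t/\log\lambda)$ (Theorem 3). Asymptotically, two well-chosen values therefore beat every uniform grid of fixed size.
- Linear quantization has no preferred bit-width, up to constant factors. For nonlinear quantization, the weight memory becomes polylogarithmic in $t$ at bit-width $(1+o(1))\log\log t$ and not before (Theorem 4).

Sections 2 and 3 cover earlier work and the model. Sections 4 and 5 give the two bounds for nonlinear quantization, and Section 6 treats linear quantization. Section 7 draws the consequences for bit-width, and Section 8 discusses the scope of the results. Longer proofs are in the appendix.

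## 2 Related Works

**Approximation by Quantized Networks:** Ding et al. (2019) build on Yarotsky (2017). Approximation of function classes with quantized weights is also studied by Petersen and Voigtlaender (2018), Güntürk and Li (2021), and Ou, Schenkel and Bölcskei (2024). The last of these proves memory optimality for Lipschitz functions. It also converts a given high-precision network into a deeper low-precision one, with overhead linear in the precision. Gonon et al. (2023) bound the precision needed when weights are simply rounded. We know of no earlier conversion with sublinear overhead for general wide networks, and of no matching lower bound for freely chosen codebooks.

**Amortized Computation:** For dense matrices, sharing partial sums saves a logarithmic factor (Pippenger, 1980; Müller, Gäde and Bereyhi, 2021). This saving is unavailable for a sparse layer, such as a diagonal one. Our construction is an instance of mass production in the sense of Uhlig (1974). The exponents in our codebook form a geometric progression, an idea taken from Ding et al., and the arrangement of digits in an array recalls Paterson and Stockmeyer (1973). Computing by cancellation is familiar from Ben-Or and Cleve (1992) and Cook and Mertz (2024). Representations of a polynomial times a large identity matrix appear in the theory of matrix factorizations (Herzog, Ulrich and Backelin, 1991).

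**Arithmetic Lower Bounds:** Determinants were used against linear circuits by Morgenstern (1973), and square roots of primes by Lokam (2000). Averkov, Hojny and Merkert (2025) use denominators to bound the depth of exact rational ReLU networks. Approximating a transcendental point by algebraic ones is a standard strategy in the theory of algebraic independence; see Philippon (1986). The form we need follows from theorems of Zhang (1995), stated in Appendix A.4.

## 3 Models and Assumptions

A network is layered: every connection joins two consecutive layers. Inputs lie in $[0,1]^d$, hidden units apply $\mathrm{ReLU}(x)=\max(0,x)$, and there are one or more affine output units. The depth $L$ is the number of affine layers. The size $W$ is the number of nonzero connection weights and biases, which we call weights. Activations are not quantized. We write $\log$ for the binary logarithm and $\ln^+u=\max(0,\ln u)$. Implied constants are absolute unless indicated otherwise.

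The given network $\Phi$ has weights in $[-1,1]$. By positive homogeneity, this can always be arranged up to a scaling of the output. As in Ding et al., there are two kinds of codebook:

- *linear quantization* uses $\{-1,\frac1\lambda,\dots,\frac{\lambda-1}\lambda\}$;
- *nonlinear quantization* uses any $\lambda$ values, which we take in $[-1,1]$.

The nonlinear codebook and the topology may both depend on $\Phi$.

A network $\Psi$ **reproduces $\Phi$ to $t$ bits** if it computes the same function as some network obtained by moving each weight of $\Phi$ by at most $2^{-t}$. The output error is then at most $\kappa2^{-t}$, where $\kappa$ measures the sensitivity of $\Phi$ to its weights. Induction on the layers gives $\kappa\le(2W)^L$. Error $\epsilon$ is thus reached with $t=\lceil\log(\kappa/\epsilon)\rceil$.

Fix $\delta>0$. We call $\Phi$ **wide** if $W/L\ge2^{\delta t}$. No density is assumed. For a suitable $\delta$, this covers every family in which $\kappa$ and $1/\epsilon$ are polynomial in the average number of weights per layer. The **overheads** $K_{\rm lin}(\lambda,t)$ and $K_{\rm non}(\lambda,t)$ are defined by
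$$\sup_{\Phi\text{ wide}}\ \min_{\Psi}\ \frac{W(\Psi)}{W(\Phi)},$$
where $\Psi$ ranges over quantized networks of the respective kind that reproduce $\Phi$ to $t$ bits.

## 4 Nonlinear Quantization: Upper Bound

Let $r=\lambda-1$ and let $s\ge2$ be an integer. Our codebook is
$$\Theta_s=\{1,\theta_1,\dots,\theta_r\},\qquad \theta_1=-2^{-s},\qquad \theta_i=2^{-s^i}\quad(2\le i\le r).$$
We first work with *linear circuits*. These are layered networks with identity activations, no biases, and weights in $\Theta_s\cup\{-1\}$, in which parallel connections are allowed.

### 4.1 Operations on polynomials

Put $m=rs$ and $R=2rm$, and let
$$S=\{j\in\mathbb Z_{\ge0}^m:|j|\le R\},\qquad |j|=j_1+\dots+j_m.$$
We identify $x\in\mathbb R^S$ with the polynomial
$$x(z)=\sum_{j\in S}x_j\prod_{k=1}^m\binom{z_k}{j_k}.$$
Every polynomial of degree at most $R$ has exactly one such representation.

Call a linear map on $\mathbb R^S$ **cheap** if it has a linear circuit of depth $\lambda^{O(1)}s$ and size $\lambda^{O(1)}s|S|$. A composition or a sum of $\lambda^{O(1)}$ cheap maps is cheap; for a sum, pad the shallower circuits with weight 1.

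We also index the $m$ variables as $z_{i,k}$, with $1\le i\le r$ and $0\le k<s$. Define
$$v_{i,k}=\theta_i^{\,k},\qquad \partial=\sum_{i,k}v_{i,k}\frac{\partial}{\partial z_{i,k}},\qquad M=\operatorname{lcm}(1,\dots,R).$$
By Chebyshev's estimate, $M=2^{O(R)}$. Given integers $a_{\mathbf k}$ with $|a_{\mathbf k}|<2^s$, let
$$A(z)=\sum_{\mathbf k\in\{0,\dots,s-1\}^r}a_{\mathbf k}\,z_{1,k_1}\cdots z_{r,k_r}.$$

**Proposition 1.** *The following maps are cheap: (i) every diagonal matrix whose entries are integers of $\lambda^{O(1)}s$ bits; (ii) $M\partial$; (iii) a map $\mathcal A$ such that $\mathcal Ax=A\cdot x$ whenever $\deg x\le R-r$.*

The proof is in Appendix A.1. The point of (iii) is that $A$ holds $s^\lambda$ bits, while multiplication by $A$ costs only $\lambda^{O(1)}s$ per coordinate.

### 4.2 Approximation of a batch of weights

**Proposition 2.** *There is an integer $n\le(6\lambda)^{\lambda s}$ with the following property. For every $w\in[-1,1]$, some linear circuit computes $x\mapsto w'x$ on $\mathbb R^n$, where (i) $|w'-w|\le2^{1-s^\lambda}$; (ii) the depth is $\lambda^{O(1)}s$; (iii) the size is $\lambda^{O(1)}sn$.*

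*Proof.* Place the inputs at the indices $j$ with $|j|\le R-r$, and put zeros elsewhere. Their number is $n=\binom{R-r+m}{m}$, and
$$\frac n{|S|}=\prod_{i=0}^{r-1}\frac{R-i}{R+m-i}\ge\Big(1-\frac1{2r}\Big)^r\ge\frac12 .$$
Also $n\le\binom{R+m}{m}\le(e(2r+1))^m\le(6\lambda)^{\lambda s}$.

By the product rule, the commutator of $\partial$ with multiplication by a polynomial $B$ is multiplication by $\partial B$. Since $A$ is homogeneous of degree $r$, we have $\partial^rA=r!\,A(v)$. Taking $r$ successive commutators gives
$$\sum_{u=0}^r(-1)^u\binom ru(M\partial)^{r-u}\,\mathcal A\,(M\partial)^ux=r!\,M^rA(v)\,x\qquad(\deg x\le R-r).\tag{1}$$
The map on the left is cheap by Proposition 1.

Choose the integer $p$ so that $c=r!\,M^r2^{s-p}$ lies in $[2,4)$. Then $0\le p\le\lambda^{O(1)}s$. Multiplication by $2^{-p}$ is cheap, because $2^{-p}$ is an even power of $\theta_1$ times an integer below $2^{2s}$. Composing it with (1) multiplies the inputs by $w'=c\,2^{-s}A(v)$. Here
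$$2^{-s}A(v)=\sum_{\mathbf k}(-1)^{k_1}a_{\mathbf k}\,(2^{-s})^{1+k_1+k_2s+\dots+k_rs^{r-1}} .$$
The exponents run once through $1,\dots,s^r$, so this is an expansion in base $2^s$ whose digits we may choose freely. It can equal any multiple of $2^{-s^\lambda}$ in $(-1,1)$. Taking the multiple nearest to $w/c$ proves (i). Statements (ii) and (iii) follow from $|S|\le2n$. ∎

### 4.3 Approximation of general networks

A layer need not contain any equal weights. However, if every weight is cut into a bounded number of blocks of digits, then most blocks in a wide layer occur many times.

**Theorem 1.** *Let $\lambda\ge2$ and $t,q\ge1$ be integers, and put $s=\lceil(2t+3)^{1/\lambda}\rceil$. Every network $\Phi$ of size $W$ and depth $L$ is reproduced to $t$ bits by a ReLU network with codebook $\Theta_s$ such that (i) the depth is $\lambda^{O(1)}t^{1/\lambda}L$; (ii) the size is at most*
$$\lambda^{O(1)}\,t^{1/\lambda}\,q\,\big(W+L\,2^{t/q}(6\lambda)^{\lambda s}\big).$$
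*In particular, if $\Phi$ is wide and $\lambda\le\log t$, the size is $O_\delta(\lambda^{O(1)}t^{1/\lambda}W)$.*

The proof is in Appendix A.2.

## 5 Nonlinear Quantization: Lower Bound

Let $p_1,\dots,p_t$ be the first $t$ primes, and let $N$ be any positive multiple of $t$. Let $D$ be the $N\times N$ diagonal matrix in which each $1/\sqrt{p_i}$ occurs $N/t$ times. The map $x\mapsto Dx$ is a network with $N$ weights. Put $\Lambda=D^{-1}$. Its entries are at most $t$, because $p_t\le t^2$.

Throughout this section, $t$ exceeds an absolute constant and $\epsilon=2^{-t}$. The network $\Psi$ has $W$ connections, whose weights take at most $\lambda$ values in $[-1,1]$. Its depth is unrestricted, and its biases are arbitrary real numbers that we do not count. We assume only that
$$\int_{[0,1]^N}\frac1N\,\|\Psi(x)-Dx\|_1\,dx\le\epsilon.\tag{2}$$

An output with no incoming connection is constant, so its mean error is at least $1/(4t)$. There are at most $4t\epsilon N\le N/2$ such outputs, and hence $W\ge N/2$. Put
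$$K=\lceil2W/N\rceil\le4W/N,\qquad K'=K+\ln t.$$

### 5.1 From networks to matrices

Call an $N\times N$ complex matrix **$\eta$-small** if, for every $k$, its $k\times k$ minors have modulus at most $e^{CNK'}\eta^k$. Here $C$ is an absolute constant, which may increase with each of our boundedly many uses of two rules:

- A sum of two $\eta$-small matrices is $\eta$-small. Indeed, a minor of a sum is a signed sum of at most $4^N$ products of complementary minors.
- A product of an $\eta$-small and an $\eta'$-small matrix is $\eta\eta'$-small. Indeed, the Cauchy–Binet formula has at most $2^N$ terms.

The matrix $\Lambda$ and all diagonal sign matrices are 1-small.

**Proposition 3.** *There are a point $\beta\in[-1,1]^\lambda$ and an $N\times N$ matrix $J(z)$ over $\mathbb Z[z_1,\dots,z_\lambda]$ such that (i) every minor of $J(z)$ is a signed sum of at most $2^W$ monomials, each of degree at most $N$ in $z_1$ and of total degree at most $W$ in the other variables; (ii) $J(z)-D$ is $\eta$-small whenever $\epsilon\le\eta\le1$, $z\in\mathbb C^\lambda$ and $\|z-\beta\|_\infty\le\eta$.*

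The matrix $J(\beta)$ is the Jacobian of $\Psi$ on a linear region that is not too small. The proof is in Appendix A.3.

### 5.2 Approximation of the codebook

Let $h$ denote the absolute logarithmic Weil height. If $a$ lies in a finite Galois extension $F\subset\mathbb C$ of $\mathbb Q$, then
$$h(a)=\mathbb E_\sigma\ln^+|\sigma a|+\sum_{\nu\text{ finite}}\frac{[F_\nu:\mathbb Q_\nu]}{[F:\mathbb Q]}\ln^+|a|_\nu ,$$
where $\sigma$ is uniform in $\operatorname{Gal}(F/\mathbb Q)$. The product formula says that the same expression, with $\ln$ in place of $\ln^+$, vanishes for $a\neq0$.

Put $T=\ln(1/\epsilon)$. We measure closeness to $\beta$ by
$$\tau(z)=\ln^+\frac1{\max(\epsilon,\|z-\beta\|_\infty)}\in[0,T].$$

**Proposition 4.** *Let $\beta\in[-1,1]^\lambda$, let $\mu_1,\dots,\mu_\lambda$ be positive integers, and suppose that*
$$\Gamma:=\frac{T}{(\lambda+1)!\,\prod_i\mu_i}-2\sum_i\mu_i>0 .$$
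*Then some $\alpha\in\overline{\mathbb Q}^{\,\lambda}$ satisfies $\ \mathbb E_\sigma\,\tau(\sigma\alpha)\ge\Gamma+\sum_i\mu_ih(\alpha_i)$.*

The proof is in Appendix A.4. We will not need any bound on the degree of $\alpha$.

### 5.3 The size of the network

**Theorem 2.** *For every $\lambda\ge2$, every network $\Psi$ as above has $W=\Omega(N\,t^{1/\lambda}/\lambda)$.*

*Proof.* Take $\beta$ and $J$ from Proposition 3. Set $\mu_1=32$ and $\mu_2=\dots=\mu_\lambda=16K$. We claim that $\Gamma\le C_0K'$ for a sufficiently large absolute constant $C_0$.

Suppose not, and take $\alpha$ from Proposition 4. Let $F$ be a finite Galois extension of $\mathbb Q$ containing all $\alpha_i$ and all $\sqrt{p_i}$.

*Step 1: an exact relation at $\alpha$.* For a diagonal sign matrix $Z$, put
$$Q_Z(z)=(Z\Lambda J(z))^2-I.$$
We show that
$$\operatorname{rank}Q_Z(\alpha)\le N/16\qquad\text{for every }Z.\tag{3}$$

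By Proposition 3(i) and the two expansions in Section 5.1, every minor of $Q_Z(z)$ is a polynomial whose coefficients are algebraic integers. Its degree is at most $2N$ in $z_1$ and at most $2W$ in each other variable. Moreover, every $k\times k$ minor has modulus at most
$$\exp\Big(CNK'+2N\ln^+|z_1|+2W\sum_{i\ge2}\ln^+|z_i|-k\,\tau(z)\Big).\tag{4}$$
If $\tau(z)=0$, this follows from the same expansions. If $\tau(z)>0$, then $E=\Lambda J(z)-I$ is $e^{-\tau(z)}$-small by Proposition 3(ii). So is $Q_Z(z)=E+ZEZ+ZEZE$, which again gives (4).

Suppose $Q_Z(\alpha)$ has a nonzero minor $\xi$ of order $k>N/16$. Every conjugate $\sigma\xi$ is a minor of $Q_{Z'}(\sigma\alpha)$ for some sign matrix $Z'$, so (4) bounds it. At a finite place $\nu$,
$$\ln|\xi|_\nu\le2N\ln^+|\alpha_1|_\nu+2W\sum_{i\ge2}\ln^+|\alpha_i|_\nu .$$
The product formula now yields
$$k\,\mathbb E_\sigma\tau(\sigma\alpha)\le CNK'+2Nh(\alpha_1)+2W\sum_{i\ge2}h(\alpha_i).$$
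Since $2W\le KN$, it follows that $\mathbb E_\sigma\tau(\sigma\alpha)\le16CK'+\sum_i\mu_ih(\alpha_i)$. This contradicts Proposition 4 when $C_0\ge16C$, and (3) is proved.

*Step 2: conjugates near the codebook.* Call $\sigma$ *close* if $\tau(\sigma\alpha)\ge\Gamma/2$. We have $\tau\le T$ and $\mathbb E_\sigma\tau(\sigma\alpha)\ge\Gamma$. The fraction of close automorphisms is therefore at least $\Gamma/(2T)\ge1/t$.

Fix a close $\sigma$ and put $Y=\Lambda J(\sigma\alpha)$. Then $Y-I$ is $e^{-\Gamma/2}$-small. Let $k=\dim\ker(Y+I)$. The $k$-th exterior power of $Y-I$ has the eigenvalue $(-2)^k$. It is a matrix of order at most $2^N$ whose entries are $k\times k$ minors. Hence
$$2^k\le2^Ne^{CNK'-k\Gamma/2},$$
and $k\le N/16$ for large $C_0$.

Applying $\sigma^{-1}$ to the entries of $Y^2-I$ gives one of the matrices $Q_Z(\alpha)$ and preserves rank. By (3),
$$\operatorname{rank}(Y-I)\le\operatorname{rank}(Y^2-I)+\dim\ker(Y+I)\le N/8 .$$
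Multiplying by $D$ and applying $\sigma^{-1}$, we obtain
$$\operatorname{rank}\big(J(\alpha)-\sigma^{-1}D\big)\le N/8\qquad\text{for every close }\sigma.\tag{5}$$

*Step 3: there are too many close conjugates.* By (5), any two close automorphisms $\sigma,\rho$ satisfy $\operatorname{rank}(\sigma^{-1}D-\rho^{-1}D)\le N/4$. Thus $\sigma^{-1}$ and $\rho^{-1}$ differ on at most $t/4$ of the numbers $\sqrt{p_i}$.

The field $\mathbb Q(\sqrt{p_1},\dots,\sqrt{p_t})$ has degree $2^t$. A uniform automorphism therefore changes these $t$ signs independently and uniformly. By Hoeffding's inequality, the fraction of close automorphisms is at most $e^{-t/8}$. For $t\ge32$ this is less than $1/t$, contradicting Step 2. The claim follows.

*Step 4: conclusion.* The inequality $\Gamma\le C_0K'$ gives
$$t\le O(1)\,(\lambda+1)!\,(16K)^{\lambda-1}(\lambda K+\ln t).$$
We may assume $K\le t^{1/\lambda}$, since otherwise we are done. As $\ln t\le\lambda t^{1/\lambda}$, the last factor is at most $2\lambda t^{1/\lambda}$. Hence
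$$(16K)^{\lambda-1}\ge\frac{t^{(\lambda-1)/\lambda}}{O(\lambda)\,(\lambda+1)!}.$$
The $(\lambda-1)$-th root of the denominator is $O(\lambda)$. Together with $K\le4W/N$, this proves the theorem. ∎

## 6 Linear Quantization

On an evenly spaced grid, treating many connections together gives no asymptotic saving in the worst case. This holds even for a single output and freely chosen step sizes. Consider
$$f_N(x,y)=\frac1N\sum_{i=1}^N\Big|y_i-\frac{x_i}{\sqrt2}\Big|,\qquad(x,y)\in[0,1]^{2N}.$$
This function lies in the class $\mathcal F_{2N,1}$ of Ding et al., and an unquantized network of size $6N$ computes it exactly.

**Theorem 3.** *Let $t$ exceed an absolute constant, and let $2\le\lambda\le2^t$.*

*(i) Every network of size $W$ is reproduced to $t$ bits by a linearly quantized network of size $O(Wt/\log\lambda)$.*

*(ii) Suppose that the connection weights in layer $\ell$ of $\Psi$ have the form $j\Delta_\ell$, with $\Delta_\ell>0$ and integers $|j|\le\lambda$. The biases may be arbitrary. If $\|\Psi-f_N\|_\infty\le2^{-t}$, then $\Psi$ has $\Omega(Nt/\log\lambda)$ connections.*

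The proof is in Appendix A.5.

## 7 Overhead and Optimal Bit-width

Following Ding et al., we charge $\log\lambda$ bits per weight and do not charge for the topology. The weight memory per original weight is then $B(\lambda,t)=K(\lambda,t)\log\lambda$.

**Theorem 4.** *Fix $\delta>0$ and let $t$ be sufficiently large.*

*(i) For $2\le\lambda\le2^t$, we have $K_{\rm lin}(\lambda,t)=\Theta(t/\log\lambda)$, and so $B_{\rm lin}(\lambda,t)=\Theta(t)$.*

*(ii) For $2\le\lambda\le\log t$,*
$$\Omega(t^{1/\lambda}/\lambda)\le K_{\rm non}(\lambda,t)\le O_\delta(\lambda^{O(1)}t^{1/\lambda}).$$
*In particular, $K_{\rm non}(\lambda,t)=\Theta_{\lambda,\delta}(t^{1/\lambda})$ for every fixed $\lambda$.*

*(iii) For $\lambda=\lfloor\log t\rfloor$, we have $B_{\rm non}(\lambda,t)\le(\log t)^{O(1)}$. Conversely, any $\lambda$ with $B_{\rm non}(\lambda,t)\le(\log t)^{O(1)}$, and hence any optimal $\lambda$, satisfies $\log\lambda\ge(1-o(1))\log\log t$.*

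*Proof.* For (i), take the network for $f_N$ and replace its output weights by 1, so that it computes $Nf_N$. It is wide for large $N$. Any reproduction to $t$ bits has error at most $10N2^{-t}$. Divide the output by $N$ and apply Theorem 3(ii) with $t-4$ in place of $t$; its proof does not use the upper limit on $\lambda$. Theorem 3(i) gives the matching upper bound.

For (ii), the network $x\mapsto Dx$ is wide for large $N$, and any reproduction to $t$ bits satisfies (2). Apply Theorems 1 and 2.

The first part of (iii) follows from (ii), since $t^{1/\lambda}=O(1)$ for that $\lambda$. For the converse we may assume $\lambda\le\log t$. Then (ii) gives $t^{1/\lambda}\le(\log t)^{O(1)}$, so $\lambda=\Omega(\log t/\log\log t)$. ∎

When $\kappa$ is polynomial in $1/\epsilon$, the threshold in (iii) is $(1+o(1))\log\log\log(1/\epsilon)$ bits. Ding et al. observed a very slowly growing optimal bit-width by minimizing their upper bound. Theorem 4 locates such a threshold using lower bounds as well, and shows that it is specific to nonlinear codebooks.

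## 8 Discussion

**Comparison with Earlier Bounds:** The table lists the number of quantized weights per original weight. Plain shift-and-add gives $O(t)$ in every row.

| Codebook | Sub-networks of Ding et al. | Worst case for wide networks |
|---|---|---|
| linear, $\lambda$ values | $O(t^2/\log\lambda)$ | $\Theta(t/\log\lambda)$ |
| nonlinear, 2 values | $O(t^2)$ | $\Theta(t^{1/2})$ |
| nonlinear, 3 values | $O(t^{3/2})$ | $\Theta(t^{1/3})$ |
| nonlinear, fixed $\lambda$ | $O(t^{1+1/(\lambda-1)})$ | $\Theta(t^{1/\lambda})$ |

**The Source of the Overhead:** In a wide network, the endpoints of one connection carry $\Omega(\delta t)$ bits, so counting cannot force an unbounded overhead. Theorems 2 and 3 exhibit an obstruction that is arithmetic. Conversely, Theorem 1 moves information from the weights into the wiring. It saves weights, and hence operations, but it does not shorten a description that includes the topology. Its constants are large, and we do not propose it as a practical algorithm.

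**Future Work:** Theorems 1 and 3 cover single-output networks. Theorem 2 uses many outputs and a codebook in $[-1,1]$, and so applies in particular to methods that replace a network layer by layer. We have not proved it for one output or for unbounded codebooks, where a network can in effect divide by very small numbers. The overhead for narrow networks and the exact power of $\lambda$ in Theorem 4(ii) also remain open.

## Appendix A: Proofs

### A.1 The proof of Proposition 1

Let $b\ge2$ and $\ell\ge1$ be integers. Multiplication by an integer of modulus less than $b^\ell$ has a linear circuit with
$$\text{depth }\ell\quad\text{and size at most }2b\ell.\tag{6}$$
To see this, carry the input $x$ along and use Horner's rule $y\leftarrow by\pm ax$, where $a$ is the next digit in base $b$. The factors $b$ and $a$ are realized by parallel connections. Taking $b=2$ proves (i).

For (ii), we use
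$$\frac d{dz}\binom zj=\sum_{u=1}^j\frac{(-1)^{u-1}}u\binom z{j-u},$$
which follows by differentiating $(1+y)^z$ with respect to $z$. Writing $e_{i,k}$ for the unit multi-indices, we get
$$(M\partial x)_j=\sum_{u=1}^{R-|j|}(-1)^{u-1}\frac Mu\sum_{i=1}^r\sum_{k=0}^{s-1}\theta_i^{\,k}\,x_{j+ue_{i,k}} .$$
Carry the whole vector $x$ through $s$ layers, at cost $s|S|$. During these layers, Horner's rule computes each innermost sum with at most $2s$ connections. Then sum over $i$, multiply by the integer $\pm M/u$ using (6), and sum over $u$.

The depth is $O(R)$, and each pair $(j,u)$ costs $O(rs+R)$. By symmetry among $j_1,\dots,j_m$ and $R-|j|$, the average of $R-|j|$ over $S$ is $R/(m+1)\le2r$. So there are at most $2r|S|$ pairs, and (ii) follows.

For (iii), let $V$ send a polynomial to its values on $S$. Since $\binom ju=0$ for integers $0\le j<u$, we have $V=V_1\cdots V_m$, where
$$(V_kx)_j=\sum_{u=0}^{j_k}\binom{j_k}u\,x_{(j_1,\dots,j_{k-1},u,j_{k+1},\dots,j_m)}.$$
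The inverse of $V_k$ is given by the same formula with signs $(-1)^{j_k-u}$.

The binomial coefficients here are at most $2^{j_k}$. Apply (6) with $\ell=4r$ and $b=\lfloor2^{j_k/(4r)}\rfloor+1$. This computes coordinate $j$ of $V_k^{\pm1}x$ in depth $4r+1$, with $O(r(j_k+1)2^{j_k/(4r)})$ connections. For uniform $j\in S$ and $u\le R$,
$$\Pr(j_k\ge u)=\prod_{i=0}^{u-1}\frac{R-i}{R+m-i}\le\Big(1+\frac1{2r}\Big)^{-u}\le2^{-u/(2r)}.$$
The average cost per coordinate is therefore $O\big(r\sum_u(u+1)2^{-u/(4r)}\big)=O(r^3)$. There are $m=rs$ factors, so $V$ and $V^{-1}$ are cheap.

Finally, put $\mathcal A=V^{-1}\operatorname{diag}(A(j))_{j\in S}\,V$. The integers $A(j)$ have modulus at most $2^sR^r$, so the middle factor is cheap by (i). If $\deg x\le R-r$, then $Ax$ has degree at most $R$ and is recovered from its values by $V^{-1}$. Thus $\mathcal Ax=Ax$. ∎

### A.2 The proof of Theorem 1

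*Forming batches.* Regard each bias as a connection from the constant 1. Truncate each weight to a sign and $t+1$ binary digits after the point, with error at most $2^{-t-1}$. Divide the digit positions into $q$ blocks of length at most $t/q+1$. This writes each truncated weight as a sum of at most $\min(q,t+1)$ nonzero pieces. The pieces take at most $4q2^{t/q}$ different values.

Within each layer, group pieces of equal value into batches of the size $n$ given by Proposition 2. Pad incomplete batches with zero inputs. Over all layers, the number of input positions is at most
$$qW+4qL2^{t/q}n .$$
Copy the inputs of the layer to their positions, apply Proposition 2 to every batch, and add the results at their target units.

Since $s^\lambda\ge2t+3$, each piece changes by at most $2^{-2t-2}$. Each weight therefore changes by at most $2^{-t-1}+(t+1)2^{-2t-2}\le2^{-t}$. Every perturbed affine layer is now computed by a linear circuit. As $s=O(t^{1/\lambda})$, these circuits satisfy the stated bounds on depth and size.

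*Passing to ReLU units.* Represent each value $u$ in a circuit as $u^+-u^-$, with $u^\pm\ge0$. The inputs of each circuit are nonnegative and are represented by $(u,0)$. The constant 1 comes from a unit with bias 1. A connection from $u$ to $y$ contributes to $(y^+,y^-)$ as follows.

| Weight | Contribution |
|---|---|
| $w>0$ | $(wu^+,\ wu^-)$ |
| $-1$ | $(u^-,\ u^+)$ |
| $\theta_1$ | $(u^++u^-+\theta_1u^+,\ \ u^++u^-+\theta_1u^-)$ |

In each case the difference is correct, both entries are nonnegative, and only weights from $\Theta_s$ occur. ReLU therefore acts as the identity on all these units.

At the end of a circuit, for each unit of $\Phi$ with a nonzero incoming weight or bias, carry $y^+$ through $s$ layers while doubling $y^-$ in each. Then form
$$y^++\theta_1(2^sy^-)=y,$$
and apply ReLU if the unit is hidden. This adds $O(sW)$ connections in total.

To remove parallel connections, replace every connection of weight $w$ by a path with weights $1,w$ through a new unit. Its source is nonnegative, so the function is unchanged. Size and depth at most double.

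*Wide networks.* Take $q=\lceil2/\delta\rceil$. For $2\le\lambda\le\log t$,
$$\lambda s\log(6\lambda)=O(\sqrt t\,\log^2t)=o(t).$$
Hence $L2^{t/q}(6\lambda)^{\lambda s}=O_\delta(L2^{\delta t})=O_\delta(W)$. ∎

### A.3 The proof of Proposition 3

We record two facts, which are used again in Appendix A.5.

**Path fact** (Lindström, 1973; Gessel and Viennot, 1985). In a weighted acyclic graph, form the matrix whose $(u,v)$ entry is the total weight of all paths from $v$ to $u$. Each minor of this matrix is a signed sum, over systems of vertex-disjoint paths between the chosen vertices, of the product of the edge weights used. Such a system is determined by its set of edges.

**Volume fact.** Let $E$ be a real $N\times N$ matrix. Suppose that $\|Ex+b\|_1\le2N\epsilon$ on a set $\Omega\subset[0,1]^N$ of positive volume. Then every $k\times k$ minor $\xi$ of $E$ satisfies
$$|\xi|\le e^{4N}\epsilon^k/\operatorname{vol}\Omega.\tag{7}$$
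To prove this, fix the coordinates of $x$ outside the $k$ chosen columns. The chosen rows map the resulting slice of $\Omega$ into an $\ell_1$-ball of volume $(4N\epsilon)^k/k!\le e^{4N}\epsilon^k$, and they multiply volume by $|\xi|$. Integrating over the fixed coordinates gives (7).

We now prove the proposition. By (2) and Markov's inequality, $\|\Psi(x)-Dx\|_1\le2N\epsilon$ on at least half of the cube. At most $W$ units have an incoming connection, so there are at most $2^W$ activation patterns. One pattern therefore occurs on a subset $\Omega$ of this half with volume at least $2^{-W-1}$. On $\Omega$ we have $\Psi(x)=J_0x+b$, and (7) shows that $J_0-D$ is $\epsilon$-small.

Let $c_1,\dots,c_\lambda$ be the codebook, with $|c_1|$ largest, and let $L$ be the depth of $\Psi$. Put
$$\beta_1=c_1^L,\qquad\beta_i=c_i/c_1\quad(i\ge2).$$
Delete the units that are inactive on $\Omega$. Relabel the weight $c_1$ as 1, and the weight $c_i$ as $z_i$ for $i\ge2$. Let $J(z)$ be $z_1$ times the matrix of total path weights from inputs to outputs. Every such path has $L$ connections, so $J(\beta)=J_0$. The path fact gives (i).

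By (i), $J(z)$ is 1-small whenever $\|z\|_\infty\le2$. Given $z$ and $\eta$ as in (ii), consider a $k\times k$ minor of
$$J\big(\beta+\zeta(z-\beta)/\eta\big)-J(\beta).$$
It is a polynomial in $\zeta$ that is divisible by $\zeta^k$ and bounded by $e^{CNK'}$ for $|\zeta|\le1$. By the maximum principle, its modulus at $\zeta=\eta$ is at most $e^{CNK'}\eta^k$. Thus $J(z)-J(\beta)$ is $\eta$-small. Adding $J_0-D$ proves (ii). ∎

### A.4 The proof of Proposition 4

We use two published theorems, in the following special case. Let $X=(\mathbb P^1_{\mathbb Z})^\lambda$ and $\mathcal L=\mathcal O(\mu_1,\dots,\mu_\lambda)$. The degree of $\mathcal L$ is $\lambda!\prod_i\mu_i$. The sections of $\mathcal L^n$ are the integer polynomials of degree at most $n\mu_i$ in $z_i$. Give $\mathcal L$ a smooth Hermitian metric that has positive curvature and is invariant under complex conjugation. Let $\mathcal H=\hat c_1(\overline{\mathcal L})^{\lambda+1}$ be the arithmetic self-intersection number, and let $h_{\overline{\mathcal L}}$ be the associated normalized height on $X(\overline{\mathbb Q})$.

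**Arithmetic Hilbert–Samuel theorem** (Gillet and Soulé, 1992; Zhang, 1995, Theorem 1.4). Let $\mathcal B_n$ be the set of real sections of $\mathcal L^n$ with supremum norm at most 1. Normalize volume so that the integer sections have covolume 1. Then, as $n\to\infty$,
$$\ln\operatorname{vol}\mathcal B_n=\frac{\mathcal H}{(\lambda+1)!}\,n^{\lambda+1}+o(n^{\lambda+1}).$$

**Theorem on successive minima** (Zhang, 1995, Theorem 5.2). We need only its consequence
$$\inf_{\alpha\in X(\overline{\mathbb Q})}h_{\overline{\mathcal L}}(\alpha)\le\frac{\mathcal H}{(\lambda+1)\deg\mathcal L}.$$

*The metric.* Define $\|P\|(z)=|P(z)|e^{-\varphi(z)}$ for sections $P$ of $\mathcal L$, where
$$\varphi(z)=\frac12\ln\Big(\epsilon^2+\sum_{j\ne0,\ 0\le j_i\le\mu_i}|(z-\beta)^j|^2\Big).$$
The constant $\epsilon$ and the monomials $(z-\beta)^j$ with $j\neq0$ form a real basis of the sections of the very ample bundle $\mathcal L$. So this is a Fubini–Study metric, and both theorems apply. Put $\ell=\frac12\sum_i\ln(\mu_i+1)$, and note that $\ell\le\frac{\ln2}2\sum_i\mu_i$.

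*An upper bound on $\mathcal H$.* Write $P\in\mathcal B_n$ as $P=\sum_jq_j(z-\beta)^j$. The change from ordinary coefficients to the $q_j$ is triangular with determinant 1, so it preserves volume.

For $\rho\in\{\epsilon,1\}$, we have $\varphi\le\ell+\ln\rho$ on the polydisc $\|z-\beta\|_\infty\le\rho$. Cauchy's estimates on these two polydiscs give
$$|q_j|\le\exp\big(n\ell-T\max(0,n-|j|)\big).$$
There are $\prod_i(n\mu_i+1)$ coefficients, and $\sum_j\max(0,n-|j|)=\binom{n+\lambda}{\lambda+1}$. Hence
$$\ln\operatorname{vol}\mathcal B_n\le(n\ell+\ln2)\prod_i(n\mu_i+1)-T\binom{n+\lambda}{\lambda+1}.$$
The first theorem gives $\mathcal H\le(\lambda+1)!\,\ell\prod_i\mu_i-T$. The second then gives
$$\inf_\alpha h_{\overline{\mathcal L}}(\alpha)\le\ell-\frac T{(\lambda+1)!\prod_i\mu_i}.\tag{8}$$

*A lower bound on the height of a point.* The function $\psi(z)=\varphi(z)-\sum_i\mu_i\ln^+|z_i|$ extends continuously to $X(\mathbb C)$. With the convention $h(\infty)=0$, the definition of the height gives
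$$h_{\overline{\mathcal L}}(\alpha)=\sum_i\mu_ih(\alpha_i)+\mathbb E_\sigma\psi(\sigma\alpha).$$
We claim that
$$\varphi(z)\ge\sum_i\mu_i\ln^+|z_i-\beta_i|-\tau(z).$$
If $\|z-\beta\|_\infty\ge1$, keep only the monomial with $j_i=\mu_i$ where $|z_i-\beta_i|\ge1$ and $j_i=0$ elsewhere. Otherwise, keep only the largest of $\epsilon^2$ and the terms $|z_i-\beta_i|^2$. This proves the claim.

Since $|\beta_i|\le1$, it follows that $\psi\ge-\tau-\ln2\sum_i\mu_i$. By continuity this also holds at points with an infinite coordinate, where we set $\tau=0$. Thus
$$h_{\overline{\mathcal L}}(\alpha)\ge\sum_i\mu_ih(\alpha_i)-\mathbb E_\sigma\tau(\sigma\alpha)-\ln2\sum_i\mu_i.\tag{9}$$

Because $\ell+\ln2\sum_i\mu_i<2\sum_i\mu_i$, inequalities (8) and (9) yield a point $\alpha$ with
$$\mathbb E_\sigma\tau(\sigma\alpha)\ge\Gamma+\sum_i\mu_ih(\alpha_i).$$
The right side is positive, so $\alpha$ has no infinite coordinate. ∎

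### A.5 The proof of Theorem 3

(i) Expand the modulus of each weight to $\lceil t/\log\lambda\rceil$ digits in base $\lambda$. Carry its nonnegative input $x$ along, and apply
$$y\leftarrow\frac1\lambda y+\frac a\lambda x$$
to the digits $a$, from last to first. Add $\pm y$ to the target unit. For a bias, use the input 1, obtained by adding two units with biases $\frac1\lambda$ and $\frac{\lambda-1}\lambda$.

The only weight used outside the codebook is 1. To remove it, replace every connection of weight $w$ by two paths, with weights $(\frac1\lambda,w)$ and $(\frac{\lambda-1}\lambda,w)$. When $w=1$, split the second step in the same way, which gives four paths. All intermediate values are nonnegative, and the size is $O(Wt/\log\lambda)$.

(ii) Let $\epsilon=2^{-t}$, and let $W$ be the number of connections of $\Psi$. By positive homogeneity, $\Psi$ is a positive multiple of a network whose connection weights are integers of modulus at most $\lambda$. We use the pre-activations of that network.

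Each of the at most $2^W$ activation patterns defines a closed polytope on which $\Psi$ is affine. The polytope is cut out by at most $W$ inequalities for pre-activations and by the $4N$ inequalities of the cube. These polytopes cover the cube.

For each $x$, the function $\Psi(x,\cdot)$ attains its minimum at a vertex $y(x)$ of a slice of one of these polytopes. We have
$$f_N(x,y(x))\le\Psi(x,y(x))+\epsilon\le\Psi(x,x/\sqrt2)+\epsilon\le2\epsilon .$$
The vertex is determined by $N$ tight inequalities. We write them as $G_1x+G_2y=g$, with $G_2$ invertible. There are at most $2^{2W+4N}$ choices of pattern and tight inequalities. For one of these choices, the rational matrix $J=-G_2^{-1}G_1$ and the vector $b=G_2^{-1}g$ satisfy
$$\|(J-I/\sqrt2)x+b\|_1\le2N\epsilon$$
on a set of volume at least $2^{-2W-4N}$. By (7), every $k\times k$ minor of $\sqrt2J-I$ has modulus at most $2^{O(W+N)}\epsilon^k$.

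The rows of $G=(G_1\ G_2)$ are, up to sign, gradients of pre-activations or of input coordinates. Delete the outgoing connections of inactive units and apply the path fact. It shows that all minors of $G$ are integers of modulus at most $(2\lambda)^W$. Put $Q=\det G_2$. Since $G_2^{-1}G=(-J\ \ I)$, every minor of $J$, multiplied by $Q$, is a maximal minor of $G$ up to sign.

The matrices $\sqrt2J-I$ and $-\sqrt2J-I$ are Galois conjugate, and their sum is $-2I$. They therefore have the same rank, which is at least $N/2$. Choose a nonzero minor $\xi$ of the first, of order $\lceil N/2\rceil$, and let $\xi'$ be its conjugate.

Expanding in minors of $J$ shows that $Q\xi\in\mathbb Z[\sqrt2]$ and $|Q\xi'|\le2^{O(N)}(2\lambda)^W$. The norm of $Q\xi$ is a nonzero integer, so
$$1\le|Q\xi|\,|Q\xi'|\le(2\lambda)^{2W}\,2^{O(W+N)}\,\epsilon^{N/2}.$$
Hence $Nt/2\le O(W\log\lambda+N)$. For $t$ above an absolute constant, this gives $W=\Omega(Nt/\log\lambda)$. ∎
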